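\documentclass[10pt,twocolumn,letterpaper]{article}

\usepackage[margin=0.85in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mbz}{\mathbf{z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Convergence Proof for Local Laplacian Estimates\\
on Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting a quadratic polynomial to nearby samples is a standard way to
estimate the Laplace-Beltrami operator from a point cloud. Kim, Tompkin,
Pfister, and Theobalt bounded the error of this estimate to support their
local high-order regularizer. Such a bound requires control of the smallest
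eigenvalue of a random Gram matrix, which usually comes from a uniform
analysis of its expectation followed by a concentration inequality. We give a
self-contained proof which needs neither step. We split the neighbors into
blocks of fixed size, note that one block is almost surely non-singular, and
apply Markov's inequality once. This gives the full error bound with its
exponential probability guarantee.
\end{abstract}

\section{Introduction}
Local polynomial fitting turns function values on a point cloud into
derivative estimates. Kim \emph{et al.}~\cite{KTPT} use it to construct sparse
high-order regularizers for semi-supervised learning. Their main theoretical
result (Proposition~1 in~\cite{KTPT}) says that the trace of the Hessian of a
local quadratic fit converges to the Laplace-Beltrami operator, with a failure
probability that is exponentially small in the expected number of neighbors.

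Half of this result is routine: Taylor's theorem bounds the error of a least
squares derivative in terms of the smallest eigenvalue of the local Gram
matrix (e.g.,~\cite{BTI}). The difficulty is to keep this eigenvalue away from
zero when the density may be discontinuous and its support may have a
different shape at every scale.

The established argument is that of Audibert and
Tsybakov~\cite[Sec.~6.1]{AT}, whose density assumption Kim \emph{et al.}\
adopt.\footnote{The proof in~\cite{KTPT} is deferred to supplemental material.
We use nothing from it, and have not compared it with ours line by line.}
First, a compactness argument bounds the expected Gram matrix from below,
uniformly over coefficient vectors and admissible supports. Then, Bernstein's
inequality controls each matrix entry. Finally, a union bound and an
eigenvalue perturbation bound pass from the expectation to the sample. Recent
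analyses still compare the matrix with its
expectation~\cite{CST,TAS,GGG}. The matrix Chernoff
inequality~\cite{Tropp} shortens this comparison, but it is a substantial
theorem itself, and it leaves the first step in place.

We present a proof which never forms the expected matrix. The smallest
eigenvalue is superadditive over groups of data points, and so its Laplace
transform is bounded by a product over independent blocks. Each factor can be
made at most $1/2$ because a single polynomial, the determinant of one block,
is non-zero almost everywhere.

Both ingredients have precedents. The almost sure invertibility of random
interpolation matrices is classical (e.g.,~\cite{BG}). Splitting a Gram matrix
into blocks is used for negative moment bounds in time series
analysis~\cite{FW,IW}, in the small-ball method~\cite{Men}, and for
deterministic Vandermonde designs~\cite{WLJC}. The principle that
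non-degeneracy can replace concentration is developed by Koltchinskii and
Mendelson~\cite{KM}; see also Mourtada~\cite{Mou}. Their much more general
results start from a small-ball estimate which is uniform over directions, and
use empirical process or PAC-Bayesian tools. Our contribution is to show that,
for the present problem, one fixed integral suffices.

\section{Problem statement}
\label{s:problem}
Let $\calX=\{X_1,\ldots,X_u\}$ be drawn independently from a distribution $P$
on an $m$-dimensional Riemannian manifold $M$, and fix a point $X$ in the
support of $P$. As in~\cite[Sec.~3.1]{KTPT}, we identify points near $X$ with
their \emph{normal coordinates} $\mbx\in T_X(M)=\R^m$. Then $X$ is the origin,
the covariant and coordinate Hessians of a $C^2$ function $f$ agree at $X$,
and $\Delta f(X)=\tr[Hf(X)]$.

We write $\calB(\mbx,\epsilon)$ for the closed coordinate ball, $\calB$ for
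the unit ball, and $\lambda$ for Lebesgue measure. Let $\mbx_1,\ldots,\mbx_k$
be the data points in $\calB(X,\epsilon)$, listed in the order of sampling.
The \emph{local fit} $h$ minimizes
\begin{equation}
\sum_{j=1}^k\big(f(\mbx_j)-h(\mbx_j)\big)^2
\label{e:fit}
\end{equation}
over polynomials of degree at most two with $h(0)=f(X)$. Its Hessian $Hh$ is a
constant matrix.

\begin{definition}[Audibert and Tsybakov~\cite{AT}]
Fix positive constants $c_0,\epsilon_0,\mu_{\min},\mu_{\max}$. The
\emph{strong density assumption} requires that $P$ have a density $\mu$ which
vanishes outside a compact set $A$, that
$\mu_{\min}\leq\mu\leq\mu_{\max}$ on $A$, and that
\[
\lambda[A\cap\calB(\mbx,\epsilon)]\geq c_0\lambda[\calB(\mbx,\epsilon)]
\]
for all $\mbx\in A$ and $0<\epsilon\leq\epsilon_0$.
\end{definition}

Throughout, $0<\epsilon\leq\epsilon_0$, and $\epsilon_0$ is below the
injectivity radius at $X$ so that the coordinates exist. With
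$a:=c_0\mu_{\min}\lambda[\calB]$, we need only two consequences of the
assumption:\footnote{If the assumption is stated with respect to the
Riemannian volume, or in another smooth chart, then Eq.~\ref{e:density} holds
with different constants, since the change of variables has bounded distortion
near $X$.}
\begin{equation}
\mu\leq\mu_{\max},\qquad p:=P[\calB(X,\epsilon)]\geq a\epsilon^m.
\label{e:density}
\end{equation}

\begin{proposition}[Kim \emph{et al.}~\cite{KTPT}]
\label{p:main}
Let $P$ satisfy the strong density assumption, and let $Hf$ be
$\gamma$-Lipschitz. There are $C_1,C_2,\mu_0>0$, depending only on $m$, $a$,
and $\mu_{\max}$, such that for every $u\geq1$ and
$0<\epsilon\leq\epsilon_0$, the bound
\begin{equation}
|\tr[Hh]-\Delta f(X)|^2\leq
\frac{k}{u\epsilon^m}\frac{C_1\epsilon^2\gamma^2}{\mu_0}
\label{e:main}
\end{equation}
holds with probability larger than $1-(m^2+3m)e^{-C_2u\epsilon^m}$.
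\end{proposition}

The Lipschitz condition may refer either to the coordinate Hessian or to the
covariant Hessian compared by parallel transport, and to either the operator
or the Frobenius norm. Our proof covers all of these readings.

\section{Convergence from independent blocks}
\label{s:proof}
This section is the complete proof of Proposition~\ref{p:main}. Let
$\phi(\mbz)\in\R^d$ list the $d=m(m+3)/2$ monomials $z^r$ and $z^rz^s$
($r\leq s$) in the coordinates of $\mbz$. For $\mbz_1,\ldots,\mbz_k\in\calB$,
the smallest eigenvalue of the Gram matrix is
\begin{equation}
\Lambda(\mbz_1,\ldots,\mbz_k):=
\min_{\|w\|=1}\sum_{j=1}^k\big(w^\top\phi(\mbz_j)\big)^2.
\label{e:lambda}
\end{equation}
Without arguments, $\Lambda$ denotes its value at the rescaled neighbors
$\mbz_j=\mbx_j/\epsilon$.

\paragraph{The fitting error.}
Let $T$ be the second-order Taylor polynomial of $f$ at the origin. The curve
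$s\mapsto s\mbx$ is a geodesic of speed $\|\mbx\|$, and so $\psi(s)=f(s\mbx)$
satisfies $|\psi''(s)-\psi''(0)|\leq\gamma s\|\mbx\|^3$. Integrating against
$1-s$ over $[0,1]$ gives $|f-T|\leq\gamma\epsilon^3/6$ on $\calB(X,\epsilon)$.

Since $h(0)=T(0)$, we can write $(h-T)(\epsilon\mbz)=w^\top\phi(\mbz)$. By
Eq.~\ref{e:fit}, the vector of values of $h-T$ at the neighbors is an
orthogonal projection of the vector of values of $f-T$. Hence,
\[
\Lambda\|w\|^2\leq\sum_{j=1}^k(h-T)(\mbx_j)^2
\leq\frac{k\gamma^2\epsilon^6}{36}.
\]
Further, $\tr[Hh]-\Delta f(X)=2\epsilon^{-2}\sum_r w_{rr}$, where $w_{rr}$ is
the coefficient of $(z^r)^2$. By the Cauchy-Schwarz inequality,
\begin{equation}
\Lambda\,|\tr[Hh]-\Delta f(X)|^2\leq\frac{m}{9}\,k\epsilon^2\gamma^2.
\label{e:det}
\end{equation}
It remains to bound $\Lambda$ from below.

\paragraph{One block.}
For exactly $d$ points, $\Lambda(\mbz_1,\ldots,\mbz_d)$ vanishes only where
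\[
\det[\phi(\mbz_1),\ldots,\phi(\mbz_d)]
=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{j=1}^d\phi_{\pi(j)}(\mbz_j)
\]
does. Different permutations $\pi$ give different monomials, and so this is a
non-zero polynomial. Its zero set therefore has measure
zero.\footnote{Induct on the number of variables: for almost every value of
the others, the polynomial in the last variable is non-zero and has finitely
many roots. Then apply Fubini's theorem.}
Put $K:=\mu_{\max}/a$. By dominated convergence, there is a $t>0$, depending
only on $m$ and $K$, with
\begin{equation}
K^d\int_{\calB^d}e^{-t\Lambda(\mbz_1,\ldots,\mbz_d)}\,
\mathrm{d}\mbz_1\cdots\mathrm{d}\mbz_d\leq\frac12.
\label{e:block}
\end{equation}

\paragraph{All blocks.}
Condition on which data points fall in $\calB(X,\epsilon)$. Then
$\mbz_1,\ldots,\mbz_k$ are independent, each with density
$\epsilon^m\mu(\epsilon\mbz)/p\leq K$ on $\calB$ (Eq.~\ref{e:density}). Split
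them into $\lfloor k/d\rfloor$ consecutive blocks of size $d$, and discard the
remainder. The minimum of a sum is at least the sum of the minima, and so
$\Lambda$ is at least the sum of its values on the blocks. With
$\theta:=2^{-1/d}$, independence and Eq.~\ref{e:block} give
\begin{equation}
\E[e^{-t\Lambda}\mid k]\leq2^{-\lfloor k/d\rfloor}<2\theta^k
\label{e:product}
\end{equation}
for every $k\geq0$. Now $k$ is binomial with parameters $u$ and
$p\geq a\epsilon^m$. With $C_2:=(1-\theta)a/2$, we obtain
\begin{equation}
\E[e^{-t\Lambda}]<2\big(1-(1-\theta)p\big)^u\leq2e^{-2C_2u\epsilon^m}.
\label{e:laplace}
\end{equation}
Set $\mu_0:=C_2/t$. By Markov's inequality,
\begin{equation}
\Pr[\Lambda\leq\mu_0u\epsilon^m]<2e^{-C_2u\epsilon^m}.
\label{e:tail}
\end{equation}
Outside this event, $h$ is unique and Eq.~\ref{e:det} yields Eq.~\ref{e:main}
with $C_1:=m/9$. Since $2\leq m^2+3m$, Proposition~\ref{p:main} follows.\qed

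\section{Other neighborhoods}
The regularizer of~\cite{KTPT} centers its fits at data points and selects
nearest neighbors. Our argument accommodates either choice.

\paragraph{Centering at a data point.}
Let $X=X_i$, and condition on this point. It contributes nothing to
Eq.~\ref{e:fit} or to $\Lambda$, and counting it in $k$ only enlarges the
right side of Eq.~\ref{e:main}. There remain $u-1$ independent points, which
multiplies the bounds in Eqs.~\ref{e:laplace} and~\ref{e:tail} by
$e^{2C_2\epsilon^m}$. This factor is at most $e^{1-\theta}<2$, because
$a\epsilon^m\leq p\leq1$ and $\theta\geq1/2$. As $4\leq m^2+3m$,
Proposition~\ref{p:main} holds with the same constants.

\paragraph{Nearest neighbors.}
Here, the number of neighbors is fixed and the radius is random.

\begin{proposition}
Under the assumptions of Proposition~\ref{p:main}, fix $1\leq k<u$, fit $h$ to
the $k$ data points nearest to $X$ in geodesic distance, and let $\epsilon$ be
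the distance to the next nearest. Conditionally on $\epsilon\leq\epsilon_0$,
with probability at least $1-2^{1-k/(2d)}$,
\[
|\tr[Hh]-\Delta f(X)|^2\leq\frac{mdt}{3}\,\epsilon^2\gamma^2.
\]
\end{proposition}

\begin{proof}
Ties within distance $\epsilon_0$ have probability zero. Condition on the
index set of the $k$ neighbors and on the positions of all other data points.
This fixes $\epsilon$, and constrains each neighbor only to lie in
$\calB(X,\epsilon)$. In the order of sampling, the rescaled neighbors are
again independent with density at most $K$, and so Eq.~\ref{e:product}
applies. By Markov's inequality, $t\Lambda>k\ln2/(2d)$ except with probability
at most $2^{1-k/(2d)}$. Substitute this into Eq.~\ref{e:det} and use
$2/(9\ln2)<1/3$.
\end{proof}

\section{Discussion}
The usual argument must bound the integral of every normalized squared
polynomial over every admissible support. Our Eq.~\ref{e:block} concerns one
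function on one domain. The minimum over polynomials is already inside
$\Lambda$, and the support drops out once the conditional density is replaced
by its upper bound $K$. This is why no compactness argument, covering
argument, or union bound appears.

The proof gives slightly more than was asked. For fixed $X$, the factor
$m^2+3m$ in the failure probability becomes $2$. The event in Eq.~\ref{e:tail}
does not involve $f$, and so the bound holds for all admissible functions at
once. The density needs no pointwise lower bound, as only Eq.~\ref{e:density}
is used. Convergence follows as in~\cite{KTPT}: since
$\E[k]\leq\mu_{\max}\lambda[\calB]u\epsilon^m$, the squared error is
$O(\epsilon^2)$ in probability when $u\epsilon^m\to\infty$.

While $C_1$ and $C_2$ are explicit, $\mu_0$ is specified through the integral
in Eq.~\ref{e:block}. We do not optimize its dependence on $m$, for which
concentration or small-ball methods~\cite{Tropp,KM,Mou} are better suited.
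Also, Proposition~\ref{p:main} concerns exact coordinates. The error from
estimating them by principal component analysis is a separate question, which
we do not address.

\section{Conclusion}
We have proved the Laplacian error bound of Kim \emph{et al.}\ from Taylor's
theorem, the non-vanishing of one determinant, and Markov's inequality.
Splitting the neighbors into independent blocks replaces both the analysis of
the expected Gram matrix and the concentration estimates around it.

{\small
\begin{thebibliography}{99}

\bibitem{AT}
J.-Y. Audibert and A.~B. Tsybakov.
Fast learning rates for plug-in classifiers.
\emph{Annals of Statistics}, 35(2):608--633, 2007.

\bibitem{BG}
R.~F. Bass and K.~Gr\"ochenig.
Random sampling of multivariate trigonometric polynomials.
\emph{SIAM Journal on Mathematical Analysis}, 36(3), 2004.

\bibitem{BTI}
J.~A. Belward, I.~W. Turner, and M.~Ili\'c.
On derivative estimation and the solution of least squares problems.
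\emph{Journal of Computational and Applied Mathematics}, 222, 2008.

\bibitem{CST}
J.~Chhor, S.~Sigalla, and A.~B. Tsybakov.
Benign overfitting and adaptive nonparametric regression.
arXiv:2206.13347, 2022.

\bibitem{FW}
D.~F. Findley and C.-Z. Wei.
AIC, overfitting principles, and the boundedness of moments of inverse
matrices for vector autoregressions and related models.
\emph{Journal of Multivariate Analysis}, 83, 2002.

\bibitem{GGG}
M.~Gao, K.~Gan, and P.~Ghosal.
MixCIT: A kernel based local-polynomial debiased test for conditional
independence on mixed-type data.
arXiv:2607.12830, 2026.

\bibitem{IW}
C.-K. Ing and C.-Z. Wei.
On same-realization prediction in an infinite-order autoregressive process.
\emph{Journal of Multivariate Analysis}, 85, 2003.

\bibitem{KTPT}
K.~I. Kim, J.~Tompkin, H.~Pfister, and C.~Theobalt.
Local high-order regularization on data manifolds.
In \emph{Proc.\ CVPR}, pages 5473--5481, 2015. arXiv:1602.03805.

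\bibitem{KM}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration.
arXiv:1312.3580, 2013.

\bibitem{Men}
S.~Mendelson.
Extending the scope of the small-ball method.
arXiv:1709.00843, 2017.

\bibitem{Mou}
J.~Mourtada.
Exact minimax risk for linear least squares, and the lower tail of sample
covariance matrices.
arXiv:1912.10754, 2019.

\bibitem{TAS}
S.~Tapiro-Moshe, Y.~Aizenbud, and B.~Sober.
Moving least squares without quasi-uniformity: A stochastic approach.
arXiv:2601.13782, 2026.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem{WLJC}
C.~Wen, J.~Lu, Q.~Jiang, and C.~K. Chui.
Fisher information and the minimum mean-square error for locating closely
spaced point sources.
arXiv:2610.32018, 2026.

\end{thebibliography}
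}

\end{document}
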